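# On the Non-Locality of Diagonal Contraction Metrics for Monotone Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard regularity assumptions, a contracting monotone system has a diagonal contraction metric whose weights may depend on the whole state. In this paper we ask how far that dependence can be reduced. We construct arbitrarily large monotone networks of bounded degree that contract in a constant, sparse metric, with rate and condition number independent of the size. Yet in every uniformly bounded diagonal contraction metric on $\mathbb R^n$, a fixed fraction of the weights each depend on a fixed fraction of all the states. This lower bound has the largest possible order. It persists for time-varying and non-quadratic metrics of sum or max type, and under every grouping of the nodes into disjoint clusters. We also show that, for contracting monotone networks of bounded degree with bounded coupling and bounded first and second derivatives, weights that see a graph distance $O(\log n)$ always suffice. This order is optimal, but a constant distance suffices on graphs of uniformly subexponential growth.

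## 1. Introduction

In models of traffic, epidemics and biochemical regulation, the number of state variables can be very large, while each variable interacts with only a few others. A stability certificate for such a model is most useful when it can be assembled from pieces that each involve a small part of the network.

For positive linear systems nothing is lost by this requirement: exponential stability can always be verified by a diagonal quadratic form (Rantzer, 2015), also for bounded time-varying coefficients (Khong and Rantzer, 2016). For monotone nonlinear systems, Dirr et al. (2015) constructed separable Lyapunov functions on compact sets and gave examples in which no global one exists.

Contraction analysis (Lohmiller and Slotine, 1998; Forni and Sepulchre, 2014) studies the linearizations along all solutions. For a monotone system these are positive, and Manchester and Slotine (2017) asked when a contracting monotone system has a separable metric $\sum_i m_i(x_i)\delta_i^2$. Their main theorem gives a positive answer when the coupling is linear and the original metric is independent of the state. For general coupling they remarked that one obtains a diagonal metric $\sum_i m_i(x)\delta_i^2$, with no control over which states enter $m_i$.

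Later work has left this gap open. Coogan (2019) and Jafarpour et al. (2023) gave tests for contraction in weighted non-Euclidean norms. Kawano et al. (2020) proved converse theorems for incrementally exponentially stable monotone systems, again with weights that are functions of the full state. Revay et al. (2022) identify that dependence as the difference between the converse theory and the separability needed for distributed computation. We know of no earlier lower bound on it that grows with the network.

One might hope that on a sparse network it is enough to let each weight see a few neighbours, or to merge nodes into small clusters. We show that both remedies fail in general for uniformly bounded metrics on $\mathbb R^n$, even when they are combined. Our networks satisfy the constant-metric hypothesis of Manchester and Slotine, but their coupling is nonlinear. Terms involving $\Omega(n)$ nodes are then unavoidable. A complementary existence theorem determines the worst-case order of the distance over which diagonal weights must depend on the state.

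The construction borrows two tools from outside control: the random parity-check codes of Gallager (1963), and the locally consistent but unsatisfiable parity equations of Grigoriev (2001) and Schoenebeck (2008). We prove the versions we need. The new step is to make contraction of a monotone network rest on the unsatisfiability of such equations, in a way that a sparse quadratic form can exploit but a separable one cannot.

## 2. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the induced matrix norm, and $A'$ for the transpose. The indicator vector of a set $X$ is $\mathbf 1_X$, the $i$th unit vector is $\mathbf 1_i$, and $\mathbf 1$ is the vector of ones. The symbol $\le$ is entrywise, and $\preceq$ is the semidefinite order. We use the Schur test: a matrix with absolute row sums at most $a$ and absolute column sums at most $b$ has norm at most $\sqrt{ab}$.

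We consider smooth systems with scalar nodes, together with their differential dynamics:
$$
\dot x=f(x),\qquad \dot\delta=J(x)\delta,\qquad J=\partial f/\partial x,\qquad x\in\mathbb R^n. \tag{1}
$$
The flow is $\varphi_t$, and $\Phi(t,x)=\partial\varphi_t(x)/\partial x$. The system is *monotone* if the off-diagonal entries of $J$ are non-negative, in which case $\Phi(t,x)\ge0$ for $t\ge0$. It is *contracting with rate $\lambda$* in a metric $M$ if $\dot M+J'M+MJ\preceq-2\lambda M$. Metrics are required to be *uniformly bounded*, that is, to lie between two positive multiples of $I$.

In the *interaction graph*, distinct nodes $i,j$ are adjacent if $f_i$ depends on $x_j$ or $f_j$ depends on $x_i$. We denote by $\mathcal N(d,L)$ the class of monotone systems, of any dimension, whose graph has degree at most $d$ and for which
$$
f_i(x)=g_i(x_i)+h_i(x),\qquad g_i(0)=0,\qquad |h_i|\le L,
$$
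with all first and second partial derivatives of $g_i$ and $h_i$ bounded in magnitude by $L$.

For comparison, we recall the time-invariant case of the result whose limits we study.

**Theorem 1** (Manchester and Slotine, 2017). *Let $\dot x_i=g_i(x_i)+\sum_jk_{ij}x_j$, where $k_{ij}\ge0$ for $i\ne j$ and each $dg_i/dx_i$ is bounded above. If this system contracts in a constant metric, then it contracts in a constant diagonal metric.*

## 3. Problem Statement

A lower bound is stronger when it covers more certificates, so we ask very little of them.

A *certificate* on a forward-invariant set $\mathcal X$ is a function $V(x,\delta,t)$ that is non-increasing along all solutions of (1) in $\mathcal X$ and satisfies
$$
(c_1|\delta|)^\nu\le V(x,\delta,t)\le(c_2|\delta|)^\nu\qquad(x\in\mathcal X,\ \delta\in\mathbb R^n,\ t\ge0) \tag{2}
$$
for some $c_1,c_2,\nu>0$. We call $c_2/c_1$ its *overshoot*. Neither continuity, convexity nor strict decrease is assumed, and the constants may depend on the system.

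A certificate is *decomposed* if
$$
V=\sum_\alpha V_\alpha(x_{\mathcal S_\alpha},\delta_{\mathcal I_\alpha},t)
\qquad\text{or}\qquad
V=\max_\alpha V_\alpha(x_{\mathcal S_\alpha},\delta_{\mathcal I_\alpha},t), \tag{3}
$$
where $V_\alpha\ge0$, the *clusters* $\mathcal I_\alpha$ partition the nodes, and $\mathcal S_\alpha\supseteq\mathcal I_\alpha$. The sets $\mathcal S_\alpha$ may overlap and need not respect the graph. The *width* of a node in $\mathcal I_\alpha$ is $|\mathcal S_\alpha|$.

The sum- and max-separable metrics of Manchester and Slotine, with vector nodes allowed, have $\mathcal S_\alpha=\mathcal I_\alpha$. Diagonal Riemannian metrics and state-dependent weighted $\ell^p$ norms, $1\le p\le\infty$, have singleton clusters.

**Problem 2.** Suppose a system in $\mathcal N(d,L)$ contracts in a constant metric of given rate and condition number. How large, as a function of $n$, might the widths in a decomposed certificate have to be?

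Under the hypotheses of Theorem 1, width one suffices. The trivial upper limit is $n$.

## 4. Motivation: distributed design and identification

In the method of Shiromoto et al. (2019), a differential feedback gain is obtained as a product $YM$, where $Y$ has a prescribed sparsity pattern. A block-diagonal $M$ preserves this pattern. However, evaluating a block of the gain generally requires all the states on which the corresponding block of $M$ depends. Width therefore measures the information needed to use the metric. It also governs the number of variables in a polynomial parametrization of each block.

Shiromoto et al. leave open how restrictive separability is, and the same question arises for the identification method of Revay et al. (2022). A bound on width independent of $n$ would suggest that a modest enlargement of their classes of metrics covers all sparse contracting monotone networks. We now show that there is no such bound.

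## 5. Main Result

**Theorem 3.** *For every $\lambda\in(0,1)$ there are constants $d,L,\kappa,\varepsilon>0$ such that, for infinitely many $n$, some system $\dot x=-x+h(x)$ in $\mathcal N(d,L)$ with $n$ nodes has the following properties.*

*(i) It contracts with rate $\lambda$ in a constant metric $I\preceq M\preceq\kappa I$ with at most $d$ non-zero entries per row.*

*(ii) In every decomposed certificate on $\mathbb R^n$, at least $n/12$ nodes have width greater than $\varepsilon n$.*

*(iii) For every $R\ge L$, the same conclusion holds for every decomposed certificate on the forward-invariant box $[-R,R]^n$ with overshoot less than $R/6$.*

The network consists of many small amplifiers, each switched on by a parity equation. Only a small fraction of the equations can hold at once, and a small set of amplifiers cannot sustain a growing perturbation. This gives (i). A term of small width, however, cannot distinguish the network from a fictitious one in which every amplifier is on. This gives (ii) and (iii).

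### 5.1 Partitions with small overlaps

**Lemma 4.** *For integers $m,D\ge2$ there is $\beta\in(0,1)$ such that, whenever $D$ divides $N$, an $N$-element set has $m$ partitions into cells of size $D$ satisfying*
$$
\sum_C\max\{|C\cap X|-1,\,0\}\le\tfrac32|X|\qquad\text{whenever }|X|\le\beta N. \tag{4}
$$
*The sum is over the cells of all $m$ partitions, counted with multiplicity.*

**Proof.** Define $\beta$ by $e\,2^m(2D)^{3/2}\beta^{1/2}=1/3$, so that $\beta<1/(2D)$. Choose the partitions independently and uniformly at random.

Fix $X$ of size $j\le\beta N$, and reveal the cells of its elements one at a time, in $mj$ steps. Call a step a collision if the revealed cell already contains an earlier element of $X$. The left side of (4) counts collisions. Given the past, a collision has probability at most $jD/(N-j)\le2jD/N<1$. A union bound over $X$ and over the set of colliding steps shows that (4) fails with probability at most
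$$
\sum_{1\le j\le\beta N}\Big(\frac{eN}{j}\Big)^j2^{mj}\Big(\frac{2jD}{N}\Big)^{3j/2}\le\sum_{j\ge1}3^{-j}<1.\qquad\blacksquare
$$

Since $j\le2(j-1)$ for $j\ge2$, inequality (4) implies
$$
\sum_{C:\,|C\cap X|\ge2}|C\cap X|\le3|X|\qquad\text{whenever }|X|\le\beta N. \tag{5}
$$

Put $\mu=1-\lambda$ and $k=64$, and fix an integer $D$ with
$$
24k\sqrt{2/D}\le\mu/4. \tag{6}
$$
Apply Lemma 4 with $m=24$ to a set of $N$ *sites*. From now on $\beta$ is the resulting constant, $\gamma=\beta/24$, and $K=24N/D$ is the number of cells. Call twelve of the partitions, and their cells, *forward*, and the other twelve *backward*.

Each site $s$ carries two nodes $p_s$ and $q_s$. For a forward cell $C$, set
$$
\operatorname{in}(C)=\{p_s:s\in C\},\qquad\operatorname{out}(C)=\{q_s:s\in C\}.
$$
For a backward cell, exchange $p$ and $q$. Let $P_{\rm in}$ and $P_{\rm out}$ be the $2N\times K$ matrices with columns $D^{-1/2}\mathbf 1_{\operatorname{in}(C)}$ and $D^{-1/2}\mathbf 1_{\operatorname{out}(C)}$. Both have norm at most $\sqrt{12}$.

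The next proof uses the standard device of bounding the norm of a sparse graph by orienting its edges (see, e.g., Hayes, 2006).

**Lemma 5.** *If $\Delta$ is diagonal with entries in $[0,1]$, at most $\gamma K$ of them non-zero, then $k\|P_{\rm in}'P_{\rm out}\Delta\|\le\mu/4$.*

**Proof.** Let $X_0$ be the union of the cells $C$ with $\Delta_{CC}\ne0$. Then $|X_0|\le\gamma KD=\beta N$. For forward $C$ and backward $\tilde C$, put $A_{C\tilde C}=|C\cap\tilde C\cap X_0|$. We have
$$
0\le P_{\rm in}'P_{\rm out}\Delta\le\frac1D\begin{bmatrix}0&A\\A'&0\end{bmatrix}.
$$

The matrix $A$ has $12\times12$ blocks, one for each choice of a forward and a backward partition. Each block describes a bipartite multigraph whose vertices are cells and whose edges are the sites of $X_0$. By (4), any set $X$ of its edges touches at least $2|X|-\frac32|X|=|X|/2$ vertices.

Hall's theorem, applied with two copies of each vertex, therefore assigns each edge to one of its endpoints so that no vertex receives more than two edges. This splits the block into a matrix with row sums at most $2$ and column sums at most $D$, and a matrix with these bounds exchanged. Each block thus has norm at most $2\sqrt{2D}$. Hence $\|A\|\le24\sqrt{2D}$, and (6) gives the claim. $\blacksquare$

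### 5.2 Locally consistent parity equations

Fix an integer $B>5/\gamma$, and take $N$ divisible by $DB$. Part (b) below is the argument of Grigoriev (2001) and Schoenebeck (2008), expressed through local distributions.

**Lemma 6.** *There is $\beta_1>0$, independent of $N$, and a system with one equation per cell,*
$$
\sum_{j\in E_C}\omega_j=b_C,\qquad|E_C|=4,
$$
*in $4K/B$ unknowns $\omega_j\in\mathbb F_2^B$, each occurring in $B$ equations, with these properties.*

*(a) No assignment satisfies more than $\gamma K$ equations.*

*(b) For every set $S$ of at most $\beta_1K$ unknowns there is a probability distribution $\pi_S$ on assignments to $S$, under which every equation with $E_C\subseteq S$ holds with probability one. If $S_1\subseteq S$, the marginal of $\pi_S$ on $S_1$ is $\pi_{S_1}$.*

**Proof.** Apply Lemma 4 to the set of $K$ equations, using four partitions into groups of size $B$, and call the resulting constant $2\beta_1$. Introduce one unknown per group, and let $E_C$ consist of the four groups containing equation $C$.

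For (a), choose the $b_C\in\mathbb F_2^B$ independently and uniformly. There are $2^{4K}$ assignments and $2^K$ sets of equations. So (a) fails with probability at most $2^{5K-B\gamma K}<1$. Fix a choice for which it holds.

For (b), given a set $F$ of equations, let $\partial F$ be the set of unknowns occurring an odd number of times in $F$. If $|F|\le2\beta_1K$, then by (5) at least $4|F|-3|F|$ unknowns occur exactly once. Thus $|\partial F|\ge|F|$. Define
$$
\mathcal F_S=\{F:\ |F|\le2\beta_1K,\ \partial F\subseteq S\}.
$$
Every member has $|F|\le|S|\le\beta_1K$. It follows that $\mathcal F_S$ is a vector space under symmetric difference, on which the linear map $\partial$ is injective. The equations
$$
\sum_{j\in\partial F}\omega_j=\sum_{C\in F}b_C,\qquad F\in\mathcal F_S, \tag{7}
$$
are therefore consistent. Let $\pi_S$ be uniform on their solutions. If $E_C\subseteq S$, then $\{C\}\in\mathcal F_S$, so equation $C$ holds.

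Eliminating the unknowns outside $S_1$ from (7) leaves exactly those linear combinations that do not involve them. These are the equations indexed by $\mathcal F_{S_1}$. A uniform distribution on an affine space projects to a uniform distribution, so the marginal is $\pi_{S_1}$. $\blacksquare$

### 5.3 The network and its constant metric

An assignment consists of $4K$ bits, which we encode as signs $\omega\in\{-1,1\}^{4K}$. Let $\Lambda_C$ be the set of $4B$ bits in equation $C$.

For $\zeta\in[-1,1]^{4K}$, let $\theta_C(\zeta)$ be the probability that equation $C$ holds when the signs are independent with means $\zeta_\ell$. This is a multilinear polynomial in the variables indexed by $\Lambda_C$. It satisfies $0\le\theta_C\le1$ and $|\partial\theta_C/\partial\zeta_\ell|\le1/2$.

Fix a smooth odd function $\sigma$ with $\sigma(u)=1$ for $u\ge2$, whose derivative satisfies $0\le\sigma'\le1$ and $\sigma'(0)=1$. It acts on vectors entrywise.

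The state is $x=(y,z,\bar z)$. Here $y\in\mathbb R^{2N}$ is indexed by the nodes $p_s,q_s$, and $z,\bar z\in\mathbb R^{4K}$. The dynamics are
$$
\begin{aligned}
\dot y_i&=-y_i+k\sum_{C:\,i\in\operatorname{out}(C)}u_C(x),\qquad\dot z=-z,\qquad\dot{\bar z}=-\bar z,\\
u_C(x)&=\theta_C(\sigma(z))\,\sigma\Big(\frac1D\sum_{j\in\operatorname{in}(C)}y_j\Big)+\sum_{\ell\in\Lambda_C}\big(\sigma(z_\ell)+\sigma(\bar z_\ell)\big).
\end{aligned} \tag{8}
$$
The dimension is $n=2N+8K\le3N$, since (6) forces $D\ge192$.

**Proof of Theorem 3(i).** Each $u_C$ is non-decreasing in $y$ and $\bar z$. For $\ell\in\Lambda_C$ we also have $\partial u_C/\partial z_\ell\ge\frac12\sigma'(z_\ell)\ge0$. Hence (8) is monotone.

Each $u_C$ involves $D+8B$ states and drives $D$ nodes. Each $y_i$ enters twelve of these functions and is driven by twelve. Each $z_\ell$ or $\bar z_\ell$ enters $B$ of them. So (8) belongs to $\mathcal N(d,L)$ for some $d\ge12D$ and $L$ independent of $N$.

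Write $\delta=(\delta_y,\delta_z)$, where $\delta_z$ covers both $z$ and $\bar z$. Then $J=-I+H$, where
$$
H\delta=\big(kP_{\rm out}\Delta P_{\rm in}'\delta_y+G\delta_z,\ 0\big),\qquad
\Delta_{CC}=\theta_C(\sigma(z))\,\sigma'\Big(\frac1D\sum_{j\in\operatorname{in}(C)}y_j\Big),
$$
and $\Delta$ is diagonal. By the Schur test, $\|G(x)\|\le\bar G$ for a constant $\bar G\ge1$ independent of $x$ and $N$.

By the definition of $\theta_C$ and Lemma 6(a), $\Delta$ is a convex combination of matrices to which Lemma 5 applies. Therefore $k\|P_{\rm in}'P_{\rm out}\Delta\|\le\mu/4$ at every state.

Set $a_1=4k\sqrt{12}/\mu$ and $a_2=2\bar G\sqrt{1+12a_1^2}/\mu$, and define
$$
|\delta|_M^2=\delta'M\delta=|\delta_y|^2+a_1^2|P_{\rm in}'\delta_y|^2+a_2^2|\delta_z|^2. \tag{9}
$$
This matrix has at most $12D$ non-zero entries per row, and $I\preceq M\preceq\kappa I$ with $\kappa$ independent of $N$. The triangle inequality gives
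$$
\begin{aligned}
|H\delta|_M&\le\sqrt{12k^2+a_1^2\mu^2/16}\;|P_{\rm in}'\delta_y|+\bar G\sqrt{1+12a_1^2}\;|\delta_z|\\
&\le\frac\mu2\big(a_1|P_{\rm in}'\delta_y|+a_2|\delta_z|\big)\le\mu|\delta|_M.
\end{aligned}
$$
Thus $\delta'MJ\delta\le-(1-\mu)\,\delta'M\delta=-\lambda\,\delta'M\delta$. $\blacksquare$

### 5.4 The lower bound on width

**Proof of Theorem 3(ii) and (iii).** The box is forward invariant because $|h_i|\le L\le R$. A certificate on $\mathbb R^n$ restricts to every such box with the same constants, so (ii) follows from (iii) by taking $R$ large.

Put $\varepsilon=\min\{\beta/3,\ \beta_1/D^2\}$, and take $N$ large enough that $\beta_1K\ge8$. Then
$$
\varepsilon n\le\beta N,\qquad2D\varepsilon n+4\le\beta_1K. \tag{10}
$$
Let $V$ be a decomposed certificate on $[-R,R]^n$ with overshoot less than $R/6$. In particular $R>6$. Call a cluster *narrow* if $|\mathcal S_\alpha|\le\varepsilon n$. Suppose, for a contradiction, that fewer than $n/12\le N/4$ nodes lie outside narrow clusters.

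*Step 1: selecting sites.* Call a site $s$ *crowded* in a partition if its cell contains another site $\tilde s$ such that either $p_s,p_{\tilde s}$ or $q_s,q_{\tilde s}$ lie in a common narrow cluster.

For each narrow cluster, apply (5) to the sets $\{s:p_s\in\mathcal I_\alpha\}$ and $\{s:q_s\in\mathcal I_\alpha\}$. Their sizes total at most $2N$, so there are at most $6N$ crowded site–partition pairs. Match the forward and backward partitions into twelve pairs. For one pair, at most $N/2$ sites are crowded in either partition. From now on we use only the $2N/D$ cells of this pair.

Discard these crowded sites, and all sites with a node outside the narrow clusters. More than $N/4$ sites remain. Next, whenever a cell contains a positive number of remaining sites smaller than $D/8$, discard them. Each cell is emptied at most once, so this removes fewer than $N/4$ sites.

We obtain a non-empty set $U$ such that, for every cell $C$ meeting $U$:

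- $|C\cap U|\ge D/8$;
- the nodes $p_s$, $s\in C\cap U$, lie in distinct narrow clusters, and so do the nodes $q_s$, $s\in C\cap U$.

*Step 2: making the certificate order-preserving.* For $\delta\ge0$, define
$$
\hat V(x,\delta,t)=\inf_{\xi\ge\delta}V(x,\xi,t).
$$
This function is non-decreasing in $\delta$ and satisfies (2). It is non-increasing along solutions, because $\xi\ge\delta$ implies $\Phi\xi\ge\Phi\delta$. Since the clusters are disjoint, the infimum can be taken term by term. Hence $\hat V$ has the form (3) with the same sets, and each term vanishes when its $\delta$-argument is zero.

*Step 3: test solutions.* For each assignment $\omega$, oddness of $\sigma$ shows that
$$
x^\omega(t)=(0,\ Re^{-t}\omega,\ -Re^{-t}\omega)
$$
solves (8). It stays in the box. Let $\tau=\lfloor\log(R/2)\rfloor$. For $0\le t\le\tau$ we have $\sigma(z)=\omega$, so $\Delta$ is the indicator of the satisfied equations.

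During this interval, perturbations with $\delta_z=0$ evolve over one time unit by the matrix
$$
e^{-1}\exp(kP_{\rm out}\Delta P_{\rm in}')\ \ge\ \frac{k}{eD}\,\mathbf 1_{\operatorname{out}(C)}\mathbf 1_{\operatorname{in}(C)}', \tag{11}
$$
where $C$ is any cell whose equation is satisfied by $\omega$.

For a node $i$ at a site of $U$, and $r\ge0$, put
$$
v_i(\omega,r,t)=\hat V(x^\omega(t),\,r\mathbf 1_i,\,t).
$$
Each coordinate of $x^\omega(t)$ involves at most one bit. Thus $v_i$ depends on a fixed set of at most $\varepsilon n$ unknowns.

For a function of at most $\beta_1K$ unknowns, let $\tilde{\mathbb E}$ denote its expectation under $\pi_S$, where $S$ contains those unknowns and $|S|\le\beta_1K$. By Lemma 6(b), the choice of $S$ does not matter.

*Step 4: certificates of sum type.* Let $C$ be a forward cell meeting $U$, let $\omega$ satisfy equation $C$, and let $t\in\{0,\dots,\tau-1\}$. At time $t$, start from $\delta=r\sum_{s\in C\cap U}\mathbf 1_{p_s}$. By (11), one time unit later each component $q_s$, $s\in C\cap U$, is at least $kr/(8e)=8r/e\ge er$. Steps 1 and 2 give
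$$
\sum_{s\in C\cap U}v_{q_s}(\omega,er,t+1)\le\sum_{s\in C\cap U}v_{p_s}(\omega,r,t). \tag{12}
$$

Let $S$ consist of $E_C$ and the unknowns on which the terms of (12) depend. By (10), $|S|\le\beta_1K$. Every assignment in the support of $\pi_S$, extended arbitrarily to the other unknowns, satisfies equation $C$. We may therefore apply $\tilde{\mathbb E}$ to each term of (12).

The same argument applies to backward cells, with $p$ and $q$ exchanged. Each site of $U$ lies in exactly one cell of each of the two partitions. Summing over their cells gives
$$
Z(er,t+1)\le Z(r,t),\qquad Z(r,t):=\sum_{s\in U}\big(\tilde{\mathbb E}v_{p_s}(\cdot,r,t)+\tilde{\mathbb E}v_{q_s}(\cdot,r,t)\big).
$$
By (2),
$$
2|U|(c_1e^\tau)^\nu\le Z(e^\tau,\tau)\le Z(1,0)\le2|U|c_2^\nu.
$$
Hence $c_2/c_1\ge e^\tau>R/(2e)>R/6$, a contradiction.

*Step 5: certificates of max type.* Define
$$
w_i(\omega,t)=\sup\{r\ge0:v_i(\omega,r,t)\le1\}\in[1/c_2,\,1/c_1].
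$$
It depends only on the unknowns that enter $v_i$. Take $C,\omega,t$ as in Step 4 and $0<\vartheta<1$. The vector $\delta=\vartheta\sum_{s\in C\cap U}w_{p_s}(\omega,t)\mathbf 1_{p_s}$ has $\hat V\le1$ at time $t$, because its non-zero components lie in distinct clusters. By (11) and Step 2, every $\tilde s\in C\cap U$ satisfies
$$
w_{q_{\tilde s}}(\omega,t+1)\ge\frac{\vartheta k}{eD}\sum_{s\in C\cap U}w_{p_s}(\omega,t).
$$
Summing over $\tilde s$ and letting $\vartheta\to1$ gives
$$
\sum_{s\in C\cap U}w_{q_s}(\omega,t+1)\ge e\sum_{s\in C\cap U}w_{p_s}(\omega,t).
$$

Apply $\tilde{\mathbb E}$ and sum over the cells of both partitions, as before. The quantity $\sum_{s\in U}(\tilde{\mathbb E}w_{p_s}+\tilde{\mathbb E}w_{q_s})$ grows by a factor of at least $e$ at each of the $\tau$ steps. It lies between $2|U|/c_2$ and $2|U|/c_1$. Again $c_2/c_1\ge e^\tau>R/6$, a contradiction. $\blacksquare$

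**Remark 7.** In a uniformly bounded diagonal contraction metric for (8) on $\mathbb R^n$, there are $\Omega(n^2)$ pairs $(i,j)$ for which $m_i$ depends on $x_j$. The network and the metric (9) each have only $O(n)$ links. Indeed, (9) is a sum of constant, *overlapping* terms with at most $D$ nodes each. The obstruction comes from requiring the clusters to be disjoint.

**Remark 8.** The dependence need not be weak. Given $\chi\ge1$, carry out the construction with $k=64\chi$. Suppose the weights of a diagonal contraction metric on $\mathbb R^n$ satisfy $\tilde m_i/\chi\le m_i\le\chi\tilde m_i$. Then $\sum_i\tilde m_i\delta_i^2$ does not increase under the time-one map $\delta\mapsto\Phi\delta/\chi$, which is all that Steps 2–5 require. So the approximate weights $\tilde m_i$ also obey the lower bound in (ii).

## 6. Additional Results

### 6.1 Existence of weights with logarithmic range

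We next give an upper bound in terms of graph distance. It shows, in particular, that (8) does have a diagonal contraction metric, and that rapid growth of its graph is essential.

We use the ratio of a backward and a forward weight, as in Khong and Rantzer (2016) and Kawano et al. (2020), and then localize both weights. The propagation estimates are of the kind introduced by Lieb and Robinson (1972). Passing between $\ell^p$ norms under subexponential growth is also a classical idea (see Sturm, 1993).

**Theorem 9.** *Given $d,L,c,\lambda>0$, there are $r_0,\eta>0$ with the following property. Let a system in $\mathcal N(d,L)$ satisfy $\|\Phi(t,x)\|\le ce^{-\lambda t}$ for all $x$ and $t\ge0$. Suppose that, for some integer $r\ge r_0$, every ball of radius $r$ in its graph has at most $e^{\eta r}$ nodes. Then it contracts with rate $\lambda/2$ in a smooth metric $\sum_im_i(x)\delta_i^2$, where $e^{-r}\le m_i\le e^r$ and $m_i$ depends only on states within distance $2r$ of $i$.*

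**Proof.** We may treat connected components separately. Let $\rho_{ij}$ be the graph distance, and set $A=J+\frac\lambda2I$ and $\Psi(t,x)=e^{\lambda t/2}\Phi(t,x)$.

*Step 1: propagation estimates.* Let $\|X\|_*$ be the largest row or column sum of the matrix $(e^{\rho_{ij}}|X_{ij}|)$. This norm is submultiplicative. Put
$$
\mathcal D_j(x,y)=\max_l\,e^{-\rho_{jl}}\min\{1,|x_l-y_l|\}.
$$
There is $a\ge1$, depending only on $d,L,\lambda$, such that:

- (a) $\|A(x)\|_*\le a$, and hence $\|\Psi(t,x)\|_*\le e^{at}$ for $t\ge0$;
- (b) row $l$ and column $l$ of $A(x)-A(y)$ have absolute sums at most $ae^{\rho_{jl}}\mathcal D_j(x,y)$;
- (c) $\mathcal D_j(\varphi_tx,\varphi_ty)\le e^{a|t|}\mathcal D_j(x,y)$ for all real $t$.

Statement (a) follows from the bounds on the degree and derivatives. For (b), the entries concerned are bounded Lipschitz functions of the states within distance two of $l$.

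For (c), let $b_l(t)=\min\{1,|(\varphi_tx)_l-(\varphi_ty)_l|\}$. Its derivative vanishes almost everywhere on the set where $b_l=1$. Elsewhere, since $g_l$ is Lipschitz and $h_l$ is bounded and Lipschitz, we have almost everywhere
$$
|\dot b_l|\le Lb_l+2L\sum_{i:\,\rho_{li}\le1}b_i.
$$
Grönwall's inequality gives (c).

*Step 2: global weights.* Take $\eta=\lambda/(4a)$, $r_0\ge2a$ and $T=r/(2a)\ge1$. Split a row or column of $\Psi(T,x)$ into the entries within distance $r$ and the rest. Using Cauchy–Schwarz for the first part and (a) for the second, its sum is at most
$$
ce^{\eta r/2-\lambda T/2}+e^{aT-r}=ce^{-\lambda r/(8a)}+e^{-r/2}\le\tfrac14,
$$
provided $r_0$ is large enough. Define
$$
v(x)=\int_0^T\Psi(t,x)'\mathbf 1\,dt,\qquad w(x)=\int_0^T\Psi(t,\varphi_{-t}x)\mathbf 1\,dt.
$$
Since $\Psi\ge0$ and $\Psi_{ii}\ge e^{-at}$, all entries of $v$ and $w$ lie in $[e^{-a},e^{r/2}]$. Differentiation along the flow gives
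$$
\begin{aligned}
\dot v+A'v&=\Psi(T,x)'\mathbf 1-\mathbf 1\le-\tfrac34\mathbf 1,\\
Aw-\dot w&=\Psi(T,\varphi_{-T}x)\mathbf 1-\mathbf 1\le-\tfrac34\mathbf 1.
\end{aligned} \tag{13}
$$

Let $\Psi_x(t_1,t_0)$ be the transition matrix of $A(\varphi_tx)$. By variation of constants,
$$
\Psi_x(t_1,t_0)-\Psi_y(t_1,t_0)=\int_{t_0}^{t_1}\Psi_x(t_1,s)\big[A(\varphi_sx)-A(\varphi_sy)\big]\Psi_y(s,t_0)\,ds.
$$
Take $(t_0,t_1)=(0,t)$ or $(-t,0)$, with $0\le t\le T$. By (a)–(c), row $j$ and column $j$ of this difference have absolute sums at most $aTe^{2aT}\mathcal D_j(x,y)$. Integrating in $t$ and using $aT^2\le e^{aT}$ yields
$$
|v_j(x)-v_j(y)|,\ |w_j(x)-w_j(y)|\le e^{3r/2}\,\mathcal D_j(x,y). \tag{14}
$$

*Step 3: localization.* Let $\Pi_j$ set to zero all states at distance greater than $2r$ from $j$. Define $\tilde v_j(x)=v_j(\Pi_jx)$ and $\tilde w_j(x)=w_j(\Pi_jx)$.

Fix $x$ and $j$, and put $y=\Pi_jx$. Row $j$ and column $j$ of $A$ agree at $x$ and $y$. If $\rho_{ij}\le1$, then $\Pi_ix$ and $y$ agree within distance $2r-1$ of $i$. So (14) gives $|\tilde v_i(x)-v_i(y)|\le e^{-r/2}$.

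For the derivatives along the flow, we have
$$
\dot{\tilde v}_j(x)-\dot v_j(y)=\frac{\partial v_j}{\partial x}(y)\,\big(\Pi_jf(x)-f(y)\big).
$$
Component $l$ of the last factor is zero if $\rho_{jl}<2r$. It equals $h_l(x)-h_l(y)$ if $\rho_{jl}=2r$, and $-h_l(y)$ otherwise. By (14), the displayed difference has magnitude at most $2Le^{-r/2}$. The same estimates hold for $w$.

Compared with component $j$ of (13) at $y$, the total error is at most $(a+2L)e^{-r/2}$. This is at most $3/4$ for large $r_0$. Therefore
$$
\dot{\tilde v}+A'\tilde v\le0,\qquad A\tilde w-\dot{\tilde w}\le0.
$$

*Step 4: the metric.* Set $m_i=\tilde v_i/\tilde w_i\in[e^{-r},e^r]$, $V=\sum_im_i\delta_i^2$ and $\xi_i=\delta_i/\tilde w_i$. Then
$$
\begin{aligned}
\dot V+\lambda V&=\sum_i(\dot{\tilde v}_i\tilde w_i-\tilde v_i\dot{\tilde w}_i)\xi_i^2+2\sum_{i,j}\tilde v_iA_{ij}\tilde w_j\xi_i\xi_j\\
&\le-\sum_{i\ne j}\tilde v_iA_{ij}\tilde w_j(\xi_i-\xi_j)^2\le0.\qquad\blacksquare
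\end{aligned}
$$

Call the largest distance between a node $i$ and a state entering $m_i$ the *range* of a diagonal metric.

**Corollary 10.** *Fix $d,L,c,\lambda$, and consider systems in $\mathcal N(d,L)$ with $\|\Phi(t,x)\|\le ce^{-\lambda t}$, and uniformly bounded diagonal contraction metrics on $\mathbb R^n$.*

*(i) A metric of range $O(\log n)$ always exists.*

*(ii) For suitable $d,L,c,\lambda$ and infinitely many $n$, some such system requires range $\Omega(\log n)$.*

*(iii) If all balls of radius $r$ have at most $b(r)$ nodes, for a fixed function with $\log b(r)=o(r)$, then range, width and overshoot can all be bounded independently of $n$.*

**Proof.** For (i), take $r=\lceil\max\{r_0,\eta^{-1}\log n\}\rceil$ in Theorem 9. For (ii), use Theorem 3 with $c=\sqrt\kappa$, noting that a ball of radius $r$ has at most $d^{r+1}$ nodes. For (iii), fix an integer $r\ge r_0$ with $b(r)\le e^{\eta r}$. $\blacksquare$

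### 6.2 Limits of small-gain conditions

Manchester and Slotine also construct metrics from differential storage functions of subsystems, assuming $\dot V_\alpha\le\sum_{\alpha'}H_{\alpha\alpha'}V_{\alpha'}$ for a Hurwitz matrix $H$ with non-negative off-diagonal entries. They note that success depends on choosing the storage functions well. For the networks above, no choice succeeds unless some subsystem is very large.

**Corollary 11.** *Partition a network from Theorem 3 into subsystems of at most $\varepsilon n$ nodes. No storage functions $V_\alpha=\delta_{\mathcal I_\alpha}'M_\alpha(x_{\mathcal I_\alpha},t)\delta_{\mathcal I_\alpha}$ with uniformly bounded $M_\alpha$ satisfy such a comparison inequality on $\mathbb R^n$.*

**Proof.** Otherwise, there would be a vector $p$ with positive entries and $p'H\le0$. Then $\sum_\alpha p_\alpha V_\alpha$ would be a decomposed certificate with all widths at most $\varepsilon n$, contradicting Theorem 3(ii). $\blacksquare$

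This happens although the coupling $h$ has Lipschitz constant at most $1-\lambda$ in the norm (9), and $1-\lambda$ can be prescribed as small as we like.

## 7. Conclusions

With linear cooperative coupling, a constant contraction metric can be replaced by one of width one. We have shown that with bounded nonlinear coupling on a sparse graph, uniformly bounded certificates of sum or max type on $\mathbb R^n$ can require width proportional to $n$, however the nodes are clustered. For diagonal metrics in the class considered, the worst-case range has order $\log n$, while on lattices of fixed dimension it is bounded.

The constants in the construction are large, and we have not optimized them. On a fixed box $[-R,R]^n$, our argument does not exclude certificates of small width with overshoot $R/6$ or more. Nor do we characterize the individual systems that have a separable metric. The results do show that, in general, such a characterization needs more than monotonicity, sparsity and a well-conditioned constant metric.
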